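\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm,mathtools,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Assumption}{H.\!\!}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Algorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]

\def\sE{\mathbb{E}} \def\sP{\mathbb{P}} \def\sQ{\mathbb{Q}}
\def\sR{\mathbb{R}} \def\sN{\mathbb{N}} \def\sB{\mathbb{B}}
\def\cA{\mathcal{A}} \def\cF{\mathcal{F}} \def\cG{\mathcal{G}}
\def\cH{\mathcal{H}} \def\cI{\mathcal{I}} \def\cJ{\mathcal{J}}
\def\cM{\mathcal{M}} \def\cN{\mathcal{N}} \def\cO{\mathcal{O}}
\def\d{\mathrm{d}} \def\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}
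\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{Optimal Bayes regret and entropy scheduling for continuous-time linear-quadratic reinforcement learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
We determine the optimal order of the Bayes regret for learning a finite-horizon, continuous-time linear-quadratic regulator with unknown drift. With $d$ states, $p$ controls and $N$ episodes, the order is $\sqrt N$ if $p>d$, $N^{1/4}$ if $p=d$, $(\ln N)^2$ if $p=d-1$, and $\ln N$ if $p\le d-2$. A scalar problem with a large terminal cost is exceptional and has the order $N^{1/4}\ln N$. One entropy schedule attains all these orders: the weight of the entropy is kept proportional to the posterior variance. A corresponding schedule does the same for proximal policy updates. For general convex quadratic costs, both schedules have regret $\cO(\gamma^{-1}\ln(1+\gamma\sqrt N))$ at every parameter, where $\gamma$ is the smallest eigenvalue of the Fisher information of an optimally controlled episode. No algorithm improves on this order on average near any parameter. Finally, if $p\le d-2$ and there is no terminal cost, then the entropy can be omitted, because the greedy algorithm already has the optimal Bayes order.

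\medskip
\noindent\textbf{Key words.}
Continuous-time reinforcement learning, linear-quadratic control, entropy regularisation, Bayes regret, regret lower bound, certainty equivalence

\medskip
\noindent\textbf{AMS subject classifications.} 93E35, 49N10, 62C10, 62L05

\section{Introduction}

An agent who controls an unknown system loses by acting on a wrong model, and loses again through the experiments that correct the model. In continuous-time reinforcement learning (RL), the experiments are often generated by an entropy-regularised relaxed control problem \cite{wzz}. The weight of the entropy then sets the amount of experimentation. This paper finds the smallest order of loss that any agent can achieve in episodic linear-quadratic (LQ) problems, and a weight that achieves it.

\paragraph{Entropy schedules and self-exploration.}
The question of how to schedule the weight was raised by Szpruch, Treetanthiploet and Zhang \cite{stz}. Their agent estimates the drift $\theta=(A,B)$ by Bayesian inference, and uses entropy either as an exploration reward or as a penalty between consecutive policies. With deterministic schedules they obtain expected regrets $\cO(\sqrt N\ln N)$ and $\cO(\sqrt N\ln N\ln\ln N)$ over $N$ episodes. They do not prove a lower bound.

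On a finite horizon, however, the optimal feedback varies with time and may identify $\theta$ without added noise. Basei, Guo, Hu and Zhang \cite{bghz} call this self-exploration and show that it permits nearly logarithmic regret. Their algorithm is tuned to the true model, and their constants are not uniform near models where self-exploration fails. An agent who has only a prior on $\theta$ does not know how close she is to such a model. These results therefore determine neither how much she must lose nor how much entropy she should use.

\paragraph{Main contributions.}
Let $d$ and $p$ be the dimensions of the state and of the control.
\begin{itemize}
\item For the standard regulator, and any prior comparable to the uniform law on a ball, the smallest Bayes regret over all learning algorithms has the following order (Theorem \ref{thm:bayes}).
\begin{center}
\begin{tabular}{cccc}
\toprule
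$p>d$ & $p=d$ & $p=d-1$ & $p\le d-2$\\
\midrule
$\sqrt N$ & $N^{1/4}$ & $(\ln N)^2$ & $\ln N$\\
\bottomrule
\end{tabular}
\end{center}
When $d=p=1$, a large terminal cost adds a factor $\ln N$. In particular, a square-root Bayes regret is suboptimal by a power of $N$ whenever $p\le d$.

\item These orders are attained by making the entropy weight proportional to the largest eigenvalue of the posterior covariance. For proximal updates, they are attained by making the weight inversely proportional to the information gained in the last episode. For general convex quadratic costs, both schedules have regret at most $C\gamma^{-1}\ln(1+\gamma\sqrt N)$ at every $\theta$, where $\gamma=\gamma(\theta)$ measures self-exploration (Theorem \ref{thm:upper}). A lower bound of the same order holds near every $\theta$ (Theorem \ref{thm:lower}). The schedules use neither $N$ nor $\gamma$.

\item If $p\le d-2$ and there is no terminal cost, the greedy algorithm has Bayes regret $\cO(\ln N)$. It also satisfies the preceding bound at every $\theta$, up to a power of $\ln N$ (Theorem \ref{thm:greedy}). It uses no noise and no initial exploration phase.
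\end{itemize}

\paragraph{Related works.}
Besides \cite{stz,bghz}, the closest episodic result is \cite{stz2}, which obtains regrets $\cO(\sqrt N\ln N)$ in general and $\cO((\ln N)^2)$ under self-exploration, with different exploration phases in the two cases. Huang and Zhou \cite{hz} use a data-driven temperature in a model-free LQ problem with controlled volatility. Jia \cite{jia} analyses the local minimax regret around a zero control gain, for a scalar state and a Lipschitz terminal cost.

For infinite-horizon problems in discrete time, square-root lower bounds appear in \cite{sf,cck,zs}, and \cite{wj} removes the logarithms from the upper bound in probability. Logarithmic or polylogarithmic regret is possible with additional structure \cite{cck,vzl}, with constants that blow up near degenerate systems. Liu \cite{liu} characterises which of the two orders is locally minimax at a fixed nominal system. Our lower bound shares with these works the principle that information beyond that of the optimal policy must be paid for by regret. To find the Bayes regret one needs more: matching bounds that are uniform through the transition between the two orders, and the volume of the set on which the transition occurs. A Bayes regret of order $(\ln N)^2$ arises by a similar averaging in Lai's work on bandits \cite{lai}. We know of no earlier classification of the Bayes regret for LQ-RL.

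Greedy rules are known to suffer from incomplete learning \cite{kz,stz2}. Our positive result combines the Bayesian embedding of least squares \cite{sternby,kumar} with the log-determinant argument for Wishart processes \cite{bru}. Scaling the randomisation by the posterior variance is in the spirit of Thompson sampling \cite{thompson}.

\paragraph{Organisation of the paper:}
Section \ref{sec:main} states the problem, the schedules and the results. Sections \ref{sec:upper} and \ref{sec:lower} prove the upper and lower bounds at a given parameter. Section \ref{sec:geometry} derives the Bayes orders, and Section \ref{sec:greedy} treats the greedy algorithm. Two technical lemmas are proved in Appendix \ref{sec:appendix}.

\paragraph{Notation:}
We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, $\preceq$ for the order on symmetric matrices, and $\Lambda_{\min}$ for the smallest eigenvalue. We put $\sigma_{\min}(B)=\min_{|v|=1}|Bv|$. For an affine feedback $\phi(t,x)=K_tx+k_t$, let $\|\phi\|=\sup_t(|K_t|+|k_t|)$. Vectors in $\sR^{d+p}$ are split as $z=(u,v)$ with $u\in\sR^d$ and $v\in\sR^p$. Lebesgue measure is denoted by $\vol$.

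Positive constants $c,C$ may change between lines. Unless stated otherwise, they depend only on the data in (H.\ref{H1}) and on the inputs $\hat\theta_0,V_0,\rho$ of the algorithms. Constants $C_q$ may also depend on an exponent $q\ge1$. The relation $a\asymp b$ means $cb\le a\le Cb$.

\section{Problem formulation and main results}\label{sec:main}

\subsection{Episodic LQ-RL}

\paragraph{LQ control.}
Let $W$ be a $d$-dimensional Brownian motion. For $\theta=(A,B)\in\sR^{d\times(d+p)}$, consider
\begin{equation}\label{eq:state}
\d X_t=(AX_t+B\alpha_t)\,\d t+\bar\sigma_t\,\d W_t,\quad t\in[0,T];\qquad X_0=x_0,
\end{equation}
with the cost $\int_0^Tf(t,X_t,\alpha_t)\,\d t+g(X_T)$, where
\[
f(t,x,a)=x^\top Q_tx+2a^\top S_tx+a^\top R_ta+2l_t^\top x+2\tilde l_t^\top a,
\qquad g(x)=x^\top Mx+2\bar l^\top x .
\]

\begin{Assumption}\label{H1}
$T,L>0$, $x_0,\bar l\in\sR^d$, and the parameter set is $\Theta=\{\theta:|\theta|\le L\}$. The functions $\bar\sigma,Q,S,R,l,\tilde l$ are continuous. Moreover $M\succeq0$, and for all $t$, $\bar\sigma_t\in(0,\infty)$, $R_t\succ0$ and $Q_t-S_t^\top R_t^{-1}S_t\succeq0$. At least one of $M$ and $Q-S^\top R^{-1}S$ is not identically zero.
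\end{Assumption}

This is the multidimensional form of the setting in \cite{stz}. The last condition is added only for the lower bounds. The minimal expected cost $J^\star(\theta)$ is attained by the feedback
\[
\phi^\theta(t,x)=K^\theta_tx+k^\theta_t,\qquad
K^\theta_t=-R_t^{-1}(B^\top P^\theta_t+S_t),\quad k^\theta_t=-R_t^{-1}(B^\top\eta^\theta_t+\tilde l_t),
\]
where $P^\theta$ and $\eta^\theta$ solve (see \cite[Chapter 6]{yz})
\begin{equation}\label{eq:riccati}
\begin{aligned}
-\dot P&=A^\top P+PA-(B^\top P+S)^\top R^{-1}(B^\top P+S)+Q,& P_T&=M,\\
-\dot\eta&=(A+BK^\theta)^\top\eta+l+(K^\theta)^\top\tilde l,&\eta_T&=\bar l .
\end{aligned}
\end{equation}
Solutions of ODEs depend smoothly on parameters, so $\theta\mapsto P^\theta$ and $\theta\mapsto\phi^\theta$ are Lipschitz on $\Theta$ in the supremum norm.

\paragraph{Learning algorithms and regret.}
The agent knows the data in (H.\ref{H1}) but not $\theta\in\Theta$. In episode $m$ she draws an independent random element $\xi^m$, applies a control $\alpha^m$ to \eqref{eq:state}, and observes the state $X^m$. Let $\cF_m=\sigma(X^n,\xi^n:n\le m)$ and $Z^m=(X^m,\alpha^m)$.

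\begin{Definition}
A \emph{learning algorithm} is a sequence $(\alpha^m)_{m\in\sN}$ in which $\alpha^m_t$ is a progressively measurable functional of the earlier episodes, of $\xi^m$ and of $(X^m_s)_{s\le t}$. We require $|\alpha^m_t|\le L_m(1+\sup_{s\le t}|X^m_s|)$ for some finite $\cF_{m-1}\vee\sigma(\xi^m)$-measurable $L_m$.
\end{Definition}

Nonlinear feedback, randomisation and learning within an episode are thus allowed. For each $\theta$, Girsanov's theorem (see \cite[Corollary 3.5.16]{ks}) gives a law $\sP_\theta$ under which each $X^m$ solves \eqref{eq:state} with a Brownian motion $W^m$ independent of $\cF_{m-1}\vee\sigma(\xi^m)$. These laws are equivalent on each $\cF_m$.

The \emph{regret} $\Reg_N(\theta)$ is the expected total excess over $J^\star(\theta)$ of the conditional expected costs of the first $N$ episodes. By It\^o's formula and completion of the square,
\begin{equation}\label{eq:regret}
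\Reg_N(\theta)=\sum_{m=1}^N\sE_\theta[\ell_m(\theta)],\qquad
\ell_m(\theta)\coloneqq\int_0^T\big|R_t^{1/2}\big(\alpha^m_t-\phi^\theta(t,X^m_t)\big)\big|^2\,\d t .
\end{equation}
The \emph{Bayes regret} under a prior $\mu$ is $\Reg_N(\mu)=\int\Reg_N(\theta)\,\mu(\d\theta)$. Its infimum over all learning algorithms is denoted by $\Reg^\star_N(\mu)$.

\paragraph{A measure of self-exploration.}
Let $X^\theta$ be the optimally controlled state and $Z^\theta_t=(X^\theta_t,\phi^\theta(t,X^\theta_t))$. Define
\begin{equation}\label{eq:gamma}
\cI(\theta)=\sE\int_0^T\bar\sigma_t^{-2}Z^\theta_t(Z^\theta_t)^\top\d t,\qquad
\gamma(\theta)=\Lambda_{\min}(\cI(\theta)).
\end{equation}
The matrix $\cI(\theta)$ is the Fisher information about each row of $\theta$ in one episode run with the feedback $\phi^\theta$. Our bounds are stated in terms of
\begin{equation}\label{eq:F}
F_N(\gamma)\coloneqq\int_0^{\sqrt N}\frac{\d y}{1+\gamma y}=\frac{\ln(1+\gamma\sqrt N)}{\gamma},\qquad F_N(0)=\sqrt N .
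\end{equation}

\subsection{Scheduling the entropy by the posterior variance}

\paragraph{Bayesian inference.}
We use the estimator of \cite{stz}. Fix $\hat\theta_0\in\sR^{d\times(d+p)}$ and $V_0\succ0$, and set
\begin{equation}\label{eq:estimator}
\begin{gathered}
H_n=\int_0^T\bar\sigma_t^{-2}Z^n_t(Z^n_t)^\top\d t,\qquad
G_m=V_0^{-1}+\sum_{n=1}^mH_n,\qquad V_m=G_m^{-1},\\
\hat\theta_m=(\hat A_m,\hat B_m)=\Big(\hat\theta_0G_0+\sum_{n=1}^m\int_0^T\bar\sigma_t^{-2}\,\d X^n_t\,(Z^n_t)^\top\Big)V_m .
\end{gathered}
\end{equation}
Suppose the rows of $\theta$ are a priori independent and Gaussian, with covariance $V_0$ and means given by $\hat\theta_0$. Then the posterior has the same form, with $V_m$ and $\hat\theta_m$. Let $\theta_m$ be the Euclidean projection of $\hat\theta_m$ onto the ball $\Theta$, and let
\[
\tau_m=\Lambda_{\min}(G_m)=1/\|V_m\| .
\]
The sequence $(\tau_m)$ is nondecreasing.

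\paragraph{Relaxed policies and their execution.}
In both formulations of \cite{stz}, the next relaxed policy is
\begin{equation}\label{eq:gibbs}
\nu^{m+1}(t,x)=\argmin_{\nu}\Big(\int_{\sR^p}\big|R_t^{1/2}(a-\phi^{\theta_m}(t,x))\big|^2\nu(\d a)+\varrho_m\cH(\nu\Vert\bar\nu)\Big),
\end{equation}
where $\cH$ is the relative entropy and $\bar\nu$ is a reference measure. The integrand is the Hamiltonian of the estimated model, up to a term independent of $a$. The policies below have the form $\nu^m(t,x)=\cN(\phi^m(t,x),\lambda_m^2R_t^{-1})$ with $\phi^m(t,x)=K^m_tx+k^m_t$. They are executed by
\begin{equation}\label{eq:execution}
\alpha^m_t=\phi^m(t,X^m_t)+\lambda_mR_t^{-1/2}\xi^m_t ,
\end{equation}
where $\xi^m$ takes independent $\cN(0,I_p)$ values on the intervals of a deterministic finite grid of $[0,T]$. The grids are arbitrary, and a single interval is allowed. Fix $\rho>0$.

\begin{Algorithm}[Exploration reward]\label{alg:1}
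For $m\ge0$, use \eqref{eq:gibbs} with $\bar\nu$ the Lebesgue measure and $\varrho_m=\rho\|V_m\|$. This gives
\[
\phi^{m+1}=\phi^{\theta_m},\qquad\lambda_{m+1}^2=\frac{\rho}{2\tau_m}.
\]
The same formulas with $\rho=0$ define the \emph{greedy algorithm}.
\end{Algorithm}

\begin{Algorithm}[Proximal policy update]\label{alg:2}
Take $\nu^1$ from Algorithm \ref{alg:1}. For $m\ge1$, use \eqref{eq:gibbs} with $\bar\nu=\nu^m(t,x)$ and $\varrho_m=\rho/(\tau_m-\tau_{m-1})$, leaving the policy unchanged if $\tau_m=\tau_{m-1}$. Multiplying Gaussian densities gives, with $\tau_{-1}=0$,
\begin{equation}\label{eq:prox}
\phi^{m+1}=\frac1{\tau_m}\sum_{n=0}^m(\tau_n-\tau_{n-1})\phi^{\theta_n},\qquad\lambda_{m+1}^2=\frac{\rho}{2\tau_m}.
\end{equation}
\end{Algorithm}

\subsection{Optimal regret}

The main theorem concerns the standard regulator.

\begin{Assumption}\label{H2}
$S$, $l$, $\tilde l$ and $\bar l$ vanish, $Q$ and $R$ are constant, and $Q\succ0$.
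\end{Assumption}

Call a probability measure on $\Theta$ a \emph{regular prior} if its density is bounded above and away from zero. An example is the Gaussian prior behind \eqref{eq:estimator}, conditioned on $\Theta$. Constants in statements about a regular prior may depend on these density bounds.

\begin{Theorem}\label{thm:bayes}
Suppose (H.\ref{H1}) and (H.\ref{H2}) hold, and let $\mu$ be a regular prior and $N\ge2$.
\begin{enumerate}[(1)]
\item If $(d,p)\ne(1,1)$, then
\[
\Reg^\star_N(\mu)\asymp
\begin{cases}
\sqrt N,&p>d,\\
N^{1/4},&p=d,\\
(\ln N)^2,&p=d-1,\\
\ln N,&p\le d-2 .
\end{cases}
\]
\item If $d=p=1$, then $\Reg^\star_N(\mu)\asymp N^{1/4}$ when $2LM<Q$, and $\Reg^\star_N(\mu)\asymp N^{1/4}\ln N$ when $2LM>Q$.
\end{enumerate}
In all these cases, Algorithms \ref{alg:1} and \ref{alg:2} with any $\rho>0$ satisfy $\Reg_N(\mu)\le C\Reg^\star_N(\mu)$.
\end{Theorem}

Theorem \ref{thm:bayes} rests on the next two results, which do not need (H.\ref{H2}).

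\begin{Theorem}\label{thm:upper}
Suppose (H.\ref{H1}) holds and $\rho>0$. There is a constant $C$, independent of the grids, such that Algorithms \ref{alg:1} and \ref{alg:2} satisfy
\[
\Reg_N(\theta)\le CF_N(\gamma(\theta)),\qquad\forall\,\theta\in\Theta,\ N\in\sN .
\]
\end{Theorem}

Let $r_N(\theta)=(\gamma(\theta)+N^{-1/2})^{1/2}$.

\begin{Theorem}\label{thm:lower}
Suppose (H.\ref{H1}) holds.
\begin{enumerate}[(1)]
\item For each $\eps\in(0,1]$ there is $c>0$ with the following property. If $N\in\sN$ and the ball $\sB$ with centre $\bar\theta$ and radius $\eps r_N(\bar\theta)$ lies in $\Theta$, then every learning algorithm satisfies
\[
\frac1{\vol\sB}\int_{\sB}\Reg_N(\theta)\,\d\theta\ge cF_N(\gamma(\bar\theta)).
\]
\item For each compact set $\Theta'$ in the interior of $\Theta$ there is $c>0$ such that, for all $N\in\sN$ and all learning algorithms,
\[
\int_\Theta\Reg_N(\theta)\,\d\theta\ge c\int_{\Theta'}F_N(\gamma(\theta))\,\d\theta .
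\]
\end{enumerate}
\end{Theorem}

\begin{Remark}
Since $F_N\le\sqrt N$, Theorem \ref{thm:upper} gives the bounds of \cite{stz} without their logarithmic factors and without their condition on the mesh size. When $\gamma(\theta)>0$ it gives an expected regret $\cO(\ln N)$, compared with $\cO(\ln N\ln\ln N)$ with high probability in \cite{bghz}. In Theorem \ref{thm:lower}(1), the algorithm may be designed with knowledge of $N$ and $\bar\theta$.
\end{Remark}

The last theorem shows that the weight can be zero when the state has at least two more dimensions than the control. Its cost is the one considered in \cite{bghz}.

\begin{Theorem}\label{thm:greedy}
Suppose (H.\ref{H1}) and (H.\ref{H2}) hold, $M=0$, $p\le d-2$, and $\hat B_0$ has rank $p$. Let $\mu$ be a regular prior. Then for all $N\ge2$ the greedy algorithm satisfies
\[
\Reg_N(\mu)\le C\ln N,\qquad\text{and}\qquad
\Reg_N(\theta)\le C(\ln N)^6F_N(\gamma(\theta))\quad\forall\,\theta\in\Theta .
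\]
\end{Theorem}

\begin{proof}[Outline of the proofs]
In the least informed direction, an episode adds information of order $\gamma$ through self-exploration and of order $1/\tau_m$ through the noise. Hence $\tau_m$ has the order $\sqrt m+\gamma m$. The regret of the next episode has the order $1/\tau_m$, and summation gives $F_N(\gamma)$. For the lower bound, each dyadic block of episodes is tested against a shift of $\theta$ in the least informed direction.

The Bayes regret therefore has the order of $\int F_N(\gamma(\theta))\,\d\theta$. Matrices $B$ of deficient rank have $\gamma=0$ and form a set of codimension $d-p+1$ when $p\le d$. A terminal cost creates further zeros of $\gamma$. We locate them by a rank condition and show that, for $d\ge2$, they do not change the order $\eps^{d-p+1}$ of $\vol\{\gamma\le\eps^2\}$.

Under the Gaussian prior, $\ln\det(\hat B^\top\hat B)$ has a drift proportional to $d-p-1$. When this is positive, the estimate is repelled from the degenerate set. The repulsion yields $\tau_m\gtrsim\sqrt m$, and this is the only purpose that the noise serves in the upper bound.
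\end{proof}

\subsection{Discussions}

\paragraph{The exponent $1/4$.}
When $p=d$, almost every system is self-exploring and has logarithmic regret. But a proportion of order $N^{-1/4}$ of all systems has $\sigma_{\min}(B)\le N^{-1/4}$, and on these the average regret has the order $\sqrt N$. They dominate the Bayes regret. In the scalar case with $M>0$, the zeros of $\gamma$ form the line $B=0$ and a parabola, on which the Riccati solution is constant. The two cross at $(-Q/(2M),0)$, and the crossing produces the extra logarithm.

\paragraph{Limitations.}
We determine orders and not leading constants, and we do not track the dependence on $T$, $L$, $d$ and $p$. The scalar case $2LM=Q$, where the crossing lies on the boundary of $\Theta$, is not treated. We make no claim about the greedy algorithm when $p\ge d-1$ or $M\ne0$.

\section{Regret analysis of Algorithms \ref{alg:1} and \ref{alg:2}}\label{sec:upper}

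We begin with a coupling that is valid for every learning algorithm. Under $\sP_\theta$, let $X^{\theta,m}$ and $Z^{\theta,m}$ be the copies of $X^\theta$ and $Z^\theta$ driven by $W^m$. The difference $X^m-X^{\theta,m}$ starts at zero and solves a linear ODE with coefficient $A+BK^\theta$ and forcing term $B(\alpha^m-\phi^\theta(\cdot,X^m))$. Gronwall's inequality gives
\begin{equation}\label{eq:coupling}
\int_0^T|Z^m_t-Z^{\theta,m}_t|^2\,\d t\le C\ell_m(\theta).
\end{equation}

\subsection{Information generated by Gaussian policies}

In the rest of this section, the algorithm is Algorithm \ref{alg:1} with $\rho\ge0$ or Algorithm \ref{alg:2} with $\rho>0$. Thus $\phi^m$ and $\lambda_m$ are $\cF_{m-1}$-measurable and uniformly bounded. For $\theta\in\Theta$, put
\[
e_m=\|\phi^m-\phi^\theta\|^2+\lambda_m^2\le C,\qquad\bar H_m=\sE_\theta[H_m\mid\cF_{m-1}].
\]
The following estimates for a single episode are proved in Appendix \ref{sec:appendix}.

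\begin{Lemma}\label{lem:episode}
Suppose (H.\ref{H1}) holds. For all $\theta\in\Theta$ and $m\in\sN$:
\begin{enumerate}[(1)]
\item $\sE_\theta[\ell_m(\theta)\mid\cF_{m-1}]\le Ce_m$, and $\frac12\cI(\theta)-Ce_mI\preceq\bar H_m\preceq2\cI(\theta)+Ce_mI$.
\item For every $\cF_{m-1}$-measurable matrix $\Xi\succeq0$ and every $q\ge1$,
\[
\sE_\theta\big[(\tr(\Xi H_m))^q\mid\cF_{m-1}\big]^{1/q}\le C_q\tr(\Xi\bar H_m),\qquad
\sP_\theta\big(\tr(\Xi H_m)\ge\tfrac12\tr(\Xi\bar H_m)\mid\cF_{m-1}\big)\ge\tfrac1{12}.
\]
\item For all $z=(u,v)$, \ $z^\top\bar H_mz\ge c\int_{T/2}^T|u+(K^m_t)^\top v|^2\,\d t+c\lambda_m^2|z|^2$.
\end{enumerate}
\end{Lemma}

The next lemma compares the observed information with its conditional mean. An additive concentration bound would lose a term of order $\sqrt m$, which can be as large as $\tau_m$ itself.

\begin{Lemma}\label{lem:net}
Suppose (H.\ref{H1}) holds and $\theta\in\Theta$. There are events $\Omega_m$, with $\sP_\theta(\Omega_m^c)\le C_qm^{-q}$ for all $q\ge1$, on which $\|G_m\|\le m^2$ and
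\begin{equation}\label{eq:net}
z^\top G_mz\ge c\min_{\cJ}\sum_{n\in\cJ}z^\top\bar H_nz,\qquad\forall\,z\in\sR^{d+p}.
\end{equation}
The minimum is over the subsets $\cJ\subset\{1,\dots,m\}$ with at least $m/24$ elements.
\end{Lemma}

\begin{proof}
For bounded $m$ we may take $\Omega_m=\emptyset$, so let $m$ be large. By Lemma \ref{lem:episode}(1)--(2), the $L^q$ norm of $\|G_m\|$ is at most $C_qm$. Hence $\sP_\theta(\|G_m\|>m^2)\le C_qm^{-q}$.

Denote the minimum in \eqref{eq:net} by $\psi(z)$, and fix a unit vector $z$. By Lemma \ref{lem:episode}(2) and Azuma's inequality, outside an event of probability $e^{-cm}$ at least $m/24$ indices $n\le m$ satisfy $z^\top H_nz\ge\frac12z^\top\bar H_nz$. In that case $z^\top G_mz\ge\frac12\psi(z)$.

Let $\Omega_m$ be the event that $\|G_m\|\le m^2$ and that the last inequality holds on an $m^{-3}$-net of the unit sphere. The net can be taken of polynomial size, so $\Omega_m$ has the required probability. On $\Omega_m$ both sides are $Cm^2$-Lipschitz on the sphere, and therefore $z^\top G_mz\ge\frac12\psi(z)-1$ for all unit $z$. The term $-1$ is absorbed by using $z^\top G_mz\ge\tau_0$.
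\end{proof}

\subsection{From square-root information to optimal regret}

For a probability measure $\mu$ on $\Theta$, let $\sP_\mu$ be the joint law of $\theta\sim\mu$ and the observations, and let $\|\cdot\|_q$ be the norm of $L^q(\sP_\mu)$. Point masses are allowed. Put
\[
s_m=\sqrt m+\gamma(\theta)m .
\]

\begin{Proposition}\label{prop:bootstrap}
Suppose (H.\ref{H1}) holds. Let $N\in\sN$, $b\ge1$ and constants $(C^0_q)_{q\ge1}$ satisfy
\begin{equation}\label{eq:sqrtinfo}
\|\sqrt m/\tau_m\|_q\le C^0_q\,b,\qquad\forall\,m\le N,\ q\ge1 .
\end{equation}
Then $\|s_me_m\|_q\le C_qb^4$ for all $m\le N$ and $q\ge1$. The constants $C_q$ depend on $(C_q^0)_{q\ge1}$, but not on $\mu$, $b$ or $N$.
\end{Proposition}

\begin{proof}
Let $\Gamma_m=m\cI(\theta)+\sqrt m\,I$, so that $\Lambda_{\min}(\Gamma_m)=s_m$. For $1\le m\le N$, let $\kappa_m$ be the smallest number $\kappa\ge1$ with $\kappa^{-1}\Gamma_m\preceq G_m\preceq\kappa\Gamma_m$. Define the finite numbers
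\[
\omega_q=1+\max_{m\le N}\sqrt m\,\|e_m\|_q .
\]
We bound $\kappa_m$ linearly in $\omega_q$, and then bound $\omega_q$ logarithmically in $\kappa_m$.

\medskip\noindent\emph{Step 1: Comparison of $G_m$ with $\Gamma_m$.}
By Lemma \ref{lem:episode}(1)--(2) and Minkowski's inequality,
\[
\|\tr(\Gamma_m^{-1}G_m)\|_q\le C+C_q\sum_{n=1}^m\Big(\frac1m+\frac{\|e_n\|_q}{\sqrt m}\Big)\le C_q\omega_q .
\]
On $\Omega_m$, Lemma \ref{lem:episode}(1) and \eqref{eq:net} give $G_m\succeq cm\cI(\theta)-C\sum_{n\le m}e_nI$. Since $I\preceq G_m/\tau_m$, it follows that
\[
\Gamma_m\preceq C\Big(1+\frac{\sqrt m}{\tau_m}\Big(1+\frac1{\sqrt m}\sum_{n=1}^me_n\Big)\Big)G_m\qquad\text{on }\Omega_m .
\]
Outside $\Omega_m$ we have $\Gamma_m\preceq CmG_m$. By \eqref{eq:sqrtinfo} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:kappa}
\|\kappa_m\|_q\le C_q\,b\,\omega_{2q}.
\end{equation}

\noindent\emph{Step 2: The estimation error.}
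Let $\cM_n=\sum_{i\le n}\int_0^T\bar\sigma_t^{-1}\d W^i_t\,(Z^i_t)^\top$. Then $(\hat\theta_n-\theta)G_n=(\hat\theta_0-\theta)G_0+\cM_n$. As the projection onto $\Theta$ is a contraction,
\begin{equation}\label{eq:error}
\tau_n|\theta_n-\theta|^2\le|(\hat\theta_n-\theta)G_n^{1/2}|^2\le C+2|\cM_nG_n^{-1/2}|^2 .
\end{equation}

We use the method of mixtures \cite{dkl,aps}, conditionally on $\theta$. For each matrix $\Delta$, the process $\exp(\tr(\Delta^\top\cM_n)-\frac12\tr(\Delta(G_n-G_0)\Delta^\top))$ is a supermartingale starting at one. Fix $\Gamma\succ0$, average over $\Delta$ with independent $\cN(0,\Gamma^{-1})$ rows, and apply the maximal inequality. With probability at least $1-e^{-x}$,
\begin{equation}\label{eq:mixture}
|\cM_n(\Gamma+G_n-G_0)^{-1/2}|^2\le d\ln\frac{\det(\Gamma+G_n-G_0)}{\det\Gamma}+2x,\qquad\forall\,n\in\sN .
\end{equation}

Put $m'=\lceil m/2\rceil$. Let $\zeta_m$ be the smallest $x\ge0$ such that \eqref{eq:mixture} holds with $(e^{-j}\Gamma_{m'},x+j)$ in place of $(\Gamma,x)$ for all integers $j\ge0$. A union bound gives $\sP_\mu(\zeta_m>x)\le2e^{-x}$. Now take $j=\lceil\ln\kappa_{m'}\rceil$ and $\Gamma=e^{-j}\Gamma_{m'}$. For $m'\le n\le m$ we have $\Gamma\preceq G_n$, and hence
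\[
\Gamma+G_n-G_0\preceq2G_n\preceq2\kappa_m\Gamma_m\preceq4\kappa_me^j\,\Gamma .
\]
Combining this with \eqref{eq:error} and \eqref{eq:mixture} yields
\begin{equation}\label{eq:Y}
\max_{m'\le n\le m}\tau_n|\theta_n-\theta|^2\le CY_m,\qquad Y_m\coloneqq1+\zeta_m+\ln\kappa_m+\ln\kappa_{m'} .
\end{equation}
Markov's inequality gives $\sP_\mu(\ln\kappa_m>\ln\|\kappa_m\|_1+x)\le e^{-x}$. By \eqref{eq:kappa}, therefore, $\|Y_m\|_q\le C_q(1+\ln(b\omega_2))$ for every $q$.

\medskip\noindent\emph{Step 3: The policy error.}
We claim that
\begin{equation}\label{eq:policy}
\|\tau_me_{m+1}\|_q\le C_q\big(1+\ln(b\omega_2)\big)^5 .
\end{equation}
For both algorithms $\tau_m\lambda_{m+1}^2=\rho/2$. For Algorithm \ref{alg:1}, the claim follows from \eqref{eq:Y} and the Lipschitz continuity of $\theta\mapsto\phi^\theta$.

For Algorithm \ref{alg:2}, let $m_j=\lfloor2^{-j}m\rfloor$, and split the sum in \eqref{eq:prox} into the term $n=0$ and the blocks $m_{j+1}<n\le m_j$. On each block use \eqref{eq:Y} and $(\tau_n-\tau_{n-1})/\sqrt{\tau_n}\le2(\sqrt{\tau_n}-\sqrt{\tau_{n-1}})$. This gives
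\[
\sqrt{\tau_m}\,\|\phi^{m+1}-\phi^\theta\|\le C+C\sum_{j:\,m_j\ge1}\big(Y_{m_j}\tau_{m_j}/\tau_m\big)^{1/2}.
\]
Since $s_{m_j}/s_m\le2^{-j/2}$,
\[
\frac{\tau_{m_j}}{\tau_m}\le\min\big(1,\kappa_{m_j}\kappa_m2^{-j/2}\big)\le C\,\frac{(Y_{m_j}+Y_m)^4}{(1+j)^4}.
\]
For the last inequality, bound the minimum by $1$ if $j\le4\log_2(\kappa_{m_j}\kappa_m)$, and by $2^{-j/4}$ otherwise. Thus
$\sqrt{\tau_m}\,\|\phi^{m+1}-\phi^\theta\|\le C\sum_j(1+j)^{-2}(Y_{m_j}+Y_m)^{5/2}$, and \eqref{eq:policy} follows from Minkowski's inequality.

\medskip\noindent\emph{Step 4: Conclusion.}
By \eqref{eq:sqrtinfo}, \eqref{eq:policy}, the Cauchy--Schwarz inequality and $e_1\le C$,
\[
\omega_q\le C_q\,b\,\big(1+\ln(b\omega_2)\big)^5 .
\]
Take $q=2$ and use $(1+\ln x)^5\le Cx^{1/3}$ for $x\ge1$. This gives $b\omega_2\le Cb^3$, and so $(1+\ln(b\omega_2))^5\le Cb$. Consequently $\omega_q\le C_qb^2$, $\|\kappa_m\|_q\le C_qb^3$ and $\|\tau_me_{m+1}\|_q\le C_qb$ for all $q$. The result follows from $s_{m+1}\le2s_m\le2\kappa_m\tau_m$ and $s_1e_1\le C$.
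\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
For $n\le m$ we have $\lambda_n^2\ge\rho/(2\tau_m)$. Lemma \ref{lem:episode}(3) and \eqref{eq:net} give $\tau_m\ge cm/\tau_m$ on $\Omega_m$, that is, $\tau_m\ge c\sqrt m$. Outside $\Omega_m$ we have $\tau_m\ge\tau_0$. Hence \eqref{eq:sqrtinfo} holds with $\mu=\delta_\theta$ and $b=1$, uniformly in $\theta$ and $N$. By Lemma \ref{lem:episode}(1) and Proposition \ref{prop:bootstrap},
\begin{equation}\label{eq:sum}
\Reg_N(\theta)\le C\sum_{m=1}^N\frac1{s_m}\le C\int_0^N\frac{\d x}{\sqrt x+\gamma(\theta)x}=2CF_N(\gamma(\theta)).\qedhere
\end{equation}
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

By Gronwall's inequality, $\theta\mapsto Z^\theta$ is Lipschitz from $\Theta$ into $L^2(\d\sP\otimes\d t)$. Hence the functions $(z^\top\cI(\theta)z)^{1/2}$ with $|z|=1$, their minimum $\gamma(\theta)^{1/2}$, and $r_N(\theta)$ are all Lipschitz in $\theta$, with one constant $L_0$. They are also uniformly bounded.

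We first find a direction in which the parameter is hard to detect, although the optimal feedback changes.

\begin{Lemma}\label{lem:direction}
Suppose (H.\ref{H1}) holds. There is $\eps_0>0$ such that, for each $\bar\theta\in\Theta$, there are unit vectors $\beta\in\sR^d$ and $z\in\sR^{d+p}$ with the following properties. First, $z^\top\cI(\bar\theta)z\le C\gamma(\bar\theta)$. Second, if $|\theta-\bar\theta|\le\eps_0$, $\delta>0$, and both $\theta$ and $\theta'=\theta+\delta\beta z^\top$ lie in $\Theta$, then
\begin{equation}\label{eq:separation}
\sE\int_0^T|(\phi^{\theta'}-\phi^\theta)(t,X^\theta_t)|^2\,\d t\ge c\delta^2 .
\end{equation}
\end{Lemma}

\begin{proof}
Since $\Cov(X^\theta_t)\succeq ctI$, we have $(z^\top\cI(\bar\theta)z)^{1/2}\ge c|u|-C|v|$. So there is $c_1\in(0,1)$ such that every unit $z$ with $|v|<c_1$ has $z^\top\cI(\bar\theta)z\ge c_1$. If $\gamma(\bar\theta)<c_1$, let $z$ be a unit eigenvector for $\gamma(\bar\theta)$. Otherwise let $z=(0,v)$ be any unit vector. In both cases $|v|\ge c_1$ and the first property holds.

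By \eqref{eq:riccati} and the last condition of (H.\ref{H1}), $P^\theta$ is not identically zero for any $\theta$. By compactness, some coordinate vector $\beta$ satisfies $\int_0^T|P^{\bar\theta}_t\beta|\,\d t\ge2c$. For small $\eps_0$ it follows that $\int_0^T|P^\theta_t\beta|\,\d t\ge c$.

Put $y(t)=\delta\int_t^T|P^\theta_s\beta|\,\d s$. The right-hand side of the Riccati equation depends on the parameter only through the product $P\theta$, and $|P^\theta_t(\theta'-\theta)|=\delta|P^\theta_t\beta|$. Gronwall's inequality therefore gives $|P^{\theta'}_t-P^\theta_t|\le Cy(t)$. Writing $\theta'=(A',B')$, we have
\[
R_t(K^\theta_t-K^{\theta'}_t)=\delta\,v\beta^\top P^\theta_t+(B')^\top(P^{\theta'}_t-P^\theta_t).
\]
As $|v|\ge c_1$, this implies $-\dot y(t)\le C|K^{\theta'}_t-K^\theta_t|+Cy(t)$. Since $y(T)=0$, we obtain
\[
c\delta\le y(0)\le C\int_0^T|K^{\theta'}_t-K^\theta_t|\,\d t .
\]
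The integrand is at most $C\delta$, so the integral over $[t_0,T]$ is still at least $c\delta$, for a constant $t_0>0$. The left-hand side of \eqref{eq:separation} is at least $c\int_0^Tt|K^{\theta'}_t-K^\theta_t|^2\d t$, which is therefore at least $c\delta^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{Item (1).} Constants may now depend on $\eps$. Shrinking $\sB$ by a fixed factor, we may assume that its radius is at most $\eps_0$. Put
\[
r=r_N(\bar\theta),\qquad x=Nr^4\ge1,\qquad\bar F=r^{-2}\ln(1+x).
\]
Since $x=(1+\gamma(\bar\theta)\sqrt N)^2$, we have $\bar F\asymp F_N(\gamma(\bar\theta))$. Take $\beta$ and $z$ from Lemma \ref{lem:direction}. By Lipschitz continuity, $z^\top\cI(\theta)z\le Cr^2$ on $\sB$.

Let $\sB'$ be the concentric ball of half the radius, and let $\cG=\{\theta\in\sB':\Reg_N(\theta)\le\bar F\}$. If $\vol\cG\le\frac12\vol\sB'$, the assertion follows by integrating over $\sB'\setminus\cG$. So assume $\vol\cG>\frac12\vol\sB'$.

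Let $\cJ$ be the set of integers $m=\lfloor2^{-j}N\rfloor$ with $j\ge0$ and $2^j\le\min(N,\sqrt x)$. Since $x\le CN$, this set has at least $c\ln(1+x)$ elements. The blocks $\{n:m/2<n\le m\}$, $m\in\cJ$, are disjoint. Each $m\in\cJ$ satisfies $mr^4\ge\sqrt x/2$, and therefore
\[
\bar F\le2mr^2,\qquad\delta_m\coloneqq\frac{\eps}{4r\sqrt m}\le\frac{\eps r}2 .
\]

Fix $m\in\cJ$ and $\theta\in\cG$, and let $\theta'=\theta+\delta_m\beta z^\top\in\sB$. By Girsanov's theorem and \eqref{eq:coupling}, the relative entropy of $\sP_\theta$ with respect to $\sP_{\theta'}$ on $\cF_m$ satisfies
\begin{equation}\label{eq:KL}
\cH(\sP_\theta\Vert\sP_{\theta'})=\frac{\delta_m^2}2\sum_{n=1}^m\sE_\theta\int_0^T\frac{(z^\top Z^n_t)^2}{\bar\sigma_t^2}\,\d t\le C\delta_m^2\big(mr^2+\Reg_N(\theta)\big)\le C .
\end{equation}
Define
\[
\ell^{(m)}(\cdot)=\sum_{m/2<n\le m}\ell_n(\cdot),\qquad
Y=\sum_{m/2<n\le m}\int_0^T|(\phi^{\theta'}-\phi^\theta)(t,X^{\theta,n}_t)|^2\,\d t .
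\]
The triangle inequality gives
\[
|(\phi^{\theta'}-\phi^\theta)(t,X^{\theta,n}_t)|\le|\alpha^n_t-\phi^{\theta}(t,X^n_t)|+|\alpha^n_t-\phi^{\theta'}(t,X^n_t)|+C|X^n_t-X^{\theta,n}_t| .
\]
Together with \eqref{eq:coupling}, this shows that $Y\le C(\ell^{(m)}(\theta)+\ell^{(m)}(\theta'))$, $\sP_\theta$-a.s.

By \eqref{eq:separation}, $\sE_\theta Y\ge cm\delta_m^2$. By Lipschitz continuity, $\sE_\theta[Y^2]^{1/2}\le Cm\delta_m^2$. Also $m\delta_m^2=\eps^2/(16r^2)$. The Paley--Zygmund inequality now shows that at least one of the events
\[
E=\{\ell^{(m)}(\theta)\ge cr^{-2}\},\qquad E'=\{\ell^{(m)}(\theta')\ge cr^{-2}\}
\]
has $\sP_\theta$-probability at least $c$. Both belong to $\cF_m$. If $\sP_\theta(E')\ge c$, then $\sP_{\theta'}(E')$ is also bounded below by a positive constant. This follows from \eqref{eq:KL} and the data-processing inequality
$\cH(\sP_\theta\Vert\sP_{\theta'})\ge\sP_\theta(E')\ln(1/\sP_{\theta'}(E'))-\ln2$. In either case,
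\[
\sE_\theta[\ell^{(m)}(\theta)]+\sE_{\theta'}[\ell^{(m)}(\theta')]\ge cr^{-2}.
\]

The shift $\theta'-\theta$ does not depend on $\theta$. Integration over $\cG$ therefore gives
$\int_\sB\sE_\theta[\ell^{(m)}(\theta)]\,\d\theta\ge cr^{-2}\vol\sB$. Summing over $m\in\cJ$ and using \eqref{eq:regret} proves Item (1).

\medskip\noindent\emph{Item (2).} Write $\sB_{\bar\theta}$ for the ball in Item (1). Choose $\eps$ so small that $\eps L_0\le\frac12$ and $\sB_{\bar\theta}\subset\Theta$ for all $\bar\theta\in\Theta'$ and all $N$. If $\theta\in\sB_{\bar\theta}$, then $\frac23r_N(\theta)\le r_N(\bar\theta)\le2r_N(\theta)$. Hence
\[
\int_{\Theta'}\frac{\mathbf 1_{\{\theta\in\sB_{\bar\theta}\}}}{\vol\sB_{\bar\theta}}\,\d\bar\theta\le3^{d(d+p)},\qquad\forall\,\theta\in\Theta .
\]
Integrate Item (1) over $\bar\theta\in\Theta'$ and apply Fubini's theorem.
\end{proof}

\section{The degenerate set and proof of Theorem \ref{thm:bayes}}\label{sec:geometry}

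Throughout this section (H.\ref{H1}) and (H.\ref{H2}) hold. Define
\[
\tilde A=A-BR^{-1}B^\top M,\qquad D=Q+A^\top M+MA-MBR^{-1}B^\top M .
\]
Thus $\tilde A$ is the closed-loop matrix at time $T$, and $D=-\dot P^\theta_T$. The next lemma bounds $\gamma$ by algebraic expressions. It is proved in Appendix \ref{sec:appendix}.

\begin{Lemma}\label{lem:rank}
For all $\theta\in\Theta$ and $z=(u,v)$, with $w=BR^{-1}v$,
\begin{equation}\label{eq:observability}
\int_{T/2}^T|u+(K^\theta_t)^\top v|^2\,\d t\ge c\big(|u-Mw|^2+|Dw|^2+|D\tilde Aw|^2\big).
\end{equation}
Moreover,
\begin{equation}\label{eq:rank}
c\min_{|v|=1}\big(|DBv|+|D\tilde ABv|\big)\le\sqrt{\gamma(\theta)}\le C|D|\,\sigma_{\min}(B).
\end{equation}
\end{Lemma}

If $M=0$, then $D=Q$ and $\gamma\asymp\sigma_{\min}(B)^2$. This quantifies the rank criterion of \cite{bghz}. If $M\ne0$, then $D$ can be singular, and the following estimate is needed.

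\begin{Lemma}\label{lem:slab}
Let $d\ge2$. For all $B$ with $|B|\le L$, all unit vectors $w\in\sR^d$ and all $\eps>0$,
\[
\vol\big\{A:|A|\le L,\ |Dw|+|D\tilde Aw|\le\eps\big\}\le C\eps^{d+1/2}.
\]
\end{Lemma}

\begin{proof}
We may assume that $\eps$ is small. For fixed $B$, the map $A\mapsto\tilde A$ is a translation. We therefore use $\tilde A$ as the variable, and note that it ranges over a bounded set. We have
\[
D=E+\tilde A^\top M+M\tilde A,\qquad E\coloneqq Q+MBR^{-1}B^\top M\succeq Q .
\]
Thus $x^\top Dx\ge\Lambda_{\min}(Q)-C|Mx|$ for unit vectors $x$, and there is $c_1>0$ such that
\begin{equation}\label{eq:Mlarge}
|x|=1\ \text{ and }\ |Dx|\le c_1\quad\Longrightarrow\quad|Mx|\ge c_1 .
\end{equation}
If the set in the lemma is nonempty, it follows that $|Mw|\ge c_1$. Put $n=Mw/|Mw|$. Since $M\succeq0$, we have $n^\top w\ge|Mw|/\|M\|\ge c$.

Introduce orthogonal coordinates $(a,y,b,A')$ on $\sR^{d\times d}$ by
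\[
\tilde A=(aw+y)w^\top+nb^\top+A',\qquad a\in\sR,\quad y,b\in w^\perp,\quad A'w=0,\quad n^\top A'=0 .
\]
In these coordinates,
\begin{align*}
Dw&=Ew+M(aw+y)+|Mw|\big(n^\top(aw+y)\,w+b\big),\\
w^\top Dw&=w^\top Ew+2|Mw|\,n^\top(aw+y).
\end{align*}
Suppose $|Dw|\le\eps$. Given $y$, the second identity confines $a$ to an interval of length $C\eps$. Given $(y,a)$, the first confines $b$ to a ball of radius $C\eps$ in $w^\perp$. So for each $y$, the pair $(a,b)$ lies in a set of volume at most $C\eps^d$. In particular, the matrices with $|y|\le\sqrt\eps$ contribute at most $C\eps^{d+(d-1)/2}\le C\eps^{d+1/2}$.

Now fix $(y,a,b)$ with $|y|>\sqrt\eps$, and put $\hat y=y/|y|$. It suffices to show that the admissible $A'$ form a set of volume at most $C\sqrt\eps$. Assume that this set is nonempty. Since $Dy=D\tilde Aw-aDw$, each admissible $A'$ satisfies $|D\hat y|\le C\sqrt\eps$. Hence $|Dx|\le C\sqrt\eps$ for all unit $x$ in the span of $w$ and $\hat y$. By \eqref{eq:Mlarge}, the component $n'$ of $M\hat y$ orthogonal to $n$ satisfies
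\[
|n'|=\min_{s\in\sR}|M(\hat y-sw)|\ge c_1 .
\]
The vector $n'$ does not depend on $A'$, and
\[
\hat y^\top D\hat y=\hat y^\top E\hat y+2(n^\top M\hat y)(b^\top\hat y)+2(n')^\top A'\hat y .
\]
This is an affine function of $A'$ whose gradient $2n'\hat y^\top$ has norm at least $2c_1$. The condition $|\hat y^\top D\hat y|\le C\sqrt\eps$ thus confines the bounded variable $A'$ to a slab of width $C\sqrt\eps$.
\end{proof}

\begin{Proposition}\label{prop:volume}
Let $p\le d$, and put $k=d-p+1$. If $d=1$, assume $2LM\ne Q$. There is a closed ball $\Theta'$ in the interior of $\Theta$ such that, for $\Theta''\in\{\Theta',\Theta\}$ and $\eps\in(0,\frac12]$,
\[
\vol\{\theta\in\Theta'':\gamma(\theta)\le\eps^2\}\asymp
\begin{cases}
\eps\ln(1/\eps),&\text{if $d=1$ and $2LM>Q$},\\
\eps^k,&\text{otherwise.}
\end{cases}
\]
\end{Proposition}

\begin{proof}
The smallest distance from a column of $B$ to the span of the other columns lies between $\sigma_{\min}(B)$ and $\sqrt p\,\sigma_{\min}(B)$. That span has codimension $k$ for almost every $B$. Hence, on any ball centred at the origin,
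\begin{equation}\label{eq:sigma}
\vol\{\sigma_{\min}(B)\le s\}\asymp s^k,\qquad s\in(0,1].
\end{equation}
With the upper bound in \eqref{eq:rank}, this gives the lower bound $c\eps^k$ on any ball $\Theta'\subset\Theta$ centred at the origin.

Let $d\ge2$, and fix $B$ of rank $p$. Let $h(A)$ be the minimum of $|Dw|+|D\tilde Aw|$ over unit vectors $w$ in the range of $B$. These vectors have an $\eps$-net with at most $C\eps^{1-p}$ points, and the expression is uniformly Lipschitz in $w$. Lemma \ref{lem:slab} therefore gives $\vol\{|A|\le L:h(A)\le\eps\}\le C\eps^{k+1/2}$. By \eqref{eq:rank}, $\sqrt\gamma\ge c\,\sigma_{\min}(B)h(A)$. Splitting dyadically in $\sigma_{\min}(B)$ and using \eqref{eq:sigma}, we obtain
\[
\vol\{\theta\in\Theta:\gamma\le\eps^2\}\le C\int_{|B|\le L}\min\Big(1,\frac{\eps}{\sigma_{\min}(B)}\Big)^{k+1/2}\d B
\le C\sum_{j\ge0}2^{-j(k+1/2)}(2^j\eps)^k\le C\eps^k .
\]

Let $d=p=1$. Then \eqref{eq:rank} reads $\sqrt\gamma\asymp|DB|$. If $M=0$, then $D=Q$ and the claim is immediate. If $M>0$, then $(A,B)\mapsto(D,B)$ is a diffeomorphism of $\sR^2$ with constant Jacobian, which maps $(-Q/(2M),0)$ to the origin.

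When $2LM<Q$, this point is outside $\Theta$. Then $\max(|D|,|B|)\ge c$ on $\Theta$, and the volume is at most $C\eps$. When $2LM>Q$, choose $\Theta'$ to contain the point in its interior. The claim follows because $\{|DB|\le\eps\}$ has volume of order $\eps\ln(1/\eps)$ in every bounded neighbourhood of the origin.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bayes}]
By Theorems \ref{thm:upper} and \ref{thm:lower}, the Bayes regret of either algorithm satisfies
\[
c\int_{\Theta'}F_N(\gamma(\theta))\,\d\theta\le\Reg^\star_N(\mu)\le\Reg_N(\mu)\le C\int_\Theta F_N(\gamma(\theta))\,\d\theta .
\]
If $p>d$, then $\sigma_{\min}(B)=0$, so $\gamma\equiv0$ by \eqref{eq:rank}, and both integrals have the order $\sqrt N$.

Let $p\le d$, and take $\Theta''\in\{\Theta',\Theta\}$ from Proposition \ref{prop:volume}. Outside the exceptional scalar case, for $y\ge2$,
\[
\int_{\Theta''}\frac{\d\theta}{1+\gamma(\theta)y}=\int_0^\infty\frac{y\vol\{\theta\in\Theta'':\gamma\le x\}}{(1+xy)^2}\,\d x\asymp
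\begin{cases}
y^{-1/2},&k=1,\\
y^{-1}\ln y,&k=2,\\
y^{-1},&k\ge3 .
\end{cases}
\]
If $d=1$ and $2LM>Q$, the order is $y^{-1/2}\ln y$. For $y\le2$ it is $1$ in all cases. By \eqref{eq:F}, integration over $y\in[0,\sqrt N]$ gives the orders $N^{1/4}$, $(\ln N)^2$, $\ln N$ and $N^{1/4}\ln N$, respectively.
\end{proof}

\section{Regret analysis of the greedy algorithm}\label{sec:greedy}

This section proves Theorem \ref{thm:greedy}, whose assumptions are in force. By Proposition \ref{prop:bootstrap}, the task is to verify \eqref{eq:sqrtinfo} without noise.

Let $\sQ$ be the joint law of the parameter and the observations when $\theta$ has the untruncated Gaussian prior described after \eqref{eq:estimator}. The algorithm is unchanged, and still projects its estimate onto $\Theta$. Let $U_n$ be the lower right $p\times p$ block of $V_n$, and put
\[
\Sigma_n=\hat B_n^\top\hat B_n,\qquad
a_n=\tr\big(\Sigma_{n-1}^{-1}(U_{n-1}-U_n)\big),\qquad
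\Psi_m=\Big(1+\max_{n\le m}|\hat\theta_n|\Big)\Big(1+\sum_{n=1}^ma_n\wedge1\Big)^{1/2}.
\]

\begin{Lemma}\label{lem:wishart}
Under $\sQ$, all the matrices $\Sigma_n$ are almost surely invertible, and $\|\Psi_m\|_{L^q(\sQ)}\le Cq^{3/2}$ for all $m\in\sN$ and $q\ge1$.
\end{Lemma}

\begin{proof}
We may assume $q\ge2$. Join the episodes into a single time axis. Let $\hat\theta(t)$, $V(t)$, $U(t)$ and $\Sigma(t)$ be defined as before, with the integrals in \eqref{eq:estimator} taken up to time $t\ge0$. By Bayes' formula, $\hat\theta(t)$ is the posterior mean of $\theta$. It is therefore a continuous martingale in the observation filtration, and Doob's inequality gives
\begin{equation}\label{eq:doob}
\big\|\sup\nolimits_t|\hat\theta(t)|\big\|_{L^q(\sQ)}\le C\sqrt q .
\end{equation}
From \eqref{eq:estimator}, its covariations are $\d\langle\hat\theta_{ik},\hat\theta_{jl}\rangle=\delta_{ij}\bar\sigma^{-2}(VZZ^\top V)_{kl}\,\d t=-\delta_{ij}\,\d V_{kl}$. In particular, $-\d U=hh^\top\d t$ for an $\sR^p$-valued process $h$, and $\d\langle\hat B_{ik},\hat B_{jl}\rangle=\delta_{ij}h_kh_l\,\d t$.

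\medskip\noindent\emph{Step 1: The log-determinant.}
Let $b_i^\top$ be the $i$-th row of $\hat B$, so that $\sum_ib_ib_i^\top=\Sigma$. When this row is moved in the direction $h^\top$, the first and second derivatives of $\ln\det\Sigma$ are
\[
2b_i^\top\Sigma^{-1}h\qquad\text{and}\qquad
2h^\top\Sigma^{-1}h-2(b_i^\top\Sigma^{-1}h)^2-2(b_i^\top\Sigma^{-1}b_i)(h^\top\Sigma^{-1}h).
\]
Sum over $i$ and put $\cA(t)=\int_0^th^\top\Sigma^{-1}h\,\d s$. Until $\Sigma$ becomes singular, It\^o's formula gives
\[
\ln\det\Sigma(t)=\ln\det\Sigma_0+\cM(t)+(d-p-1)\cA(t),\qquad\langle\cM\rangle=4\cA ,
\]
for a continuous local martingale $\cM$.

The process $\exp(-\cM/4-\cA/8)$ is a positive local martingale. Hence $Y=\sup_t(-\cM(t)-\cA(t)/2)$ satisfies $\sQ(Y\ge x)\le e^{-x/4}$. Since $d-p-1\ge1$,
\[
\ln\det\Sigma(t)\ge\ln\det\Sigma_0-Y+\tfrac12\cA(t).
\]
So $\Sigma$ never becomes singular. Since also $\ln\det\Sigma\le2p|\hat\theta|$, the bound \eqref{eq:doob} gives $\|\cA(\infty)\|_{L^q(\sQ)}\le Cq$.

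\medskip\noindent\emph{Step 2: Passage to episodes.}
Let $\cA_n$ be the increment of $\cA$ over episode $n$. Let $\varsigma$ be the first time in this episode at which $|(\hat B(t)-\hat B_{n-1})\Sigma_{n-1}^{-1/2}|=1$, or the end of the episode if there is no such time. Let $E$ be the event that there is such a time, and put $\tilde a=\tr(\Sigma_{n-1}^{-1}(U_{n-1}-U(\varsigma)))$.

Up to $\varsigma$ we have $\|\hat B(t)\Sigma_{n-1}^{-1/2}\|\le2$, that is, $\Sigma(t)\preceq4\Sigma_{n-1}$. Hence $\tilde a\le4\cA_n$. It\^o's isometry gives $\sQ(E\mid\cF_{n-1})\le d\,\sE_\sQ[\tilde a\mid\cF_{n-1}]$. Since $a_n\wedge1\le\tilde a+\mathbf 1_E$,
\[
\bar a_n\coloneqq\sE_\sQ[a_n\wedge1\mid\cF_{n-1}]\le4(1+d)\,\sE_\sQ[\cA_n\mid\cF_{n-1}].
\]

Garsia's inequality \cite{garsia} states that $\|\sum_n\sE[x_n\mid\cF_{n-1}]\|_{L^q}\le q\|\sum_nx_n\|_{L^q}$ for nonnegative random variables $x_n$. It gives $\|\sum_n\bar a_n\|_{L^q(\sQ)}\le Cq^2$. As $e^y\le1+2y$ on $[0,1]$, the process $\exp(\sum_{n\le m}(a_n\wedge1-2\bar a_n))$ is a supermartingale, so the supremum of its logarithm has an exponential tail. Therefore $\|\sum_na_n\wedge1\|_{L^q(\sQ)}\le Cq^2$. The lemma follows from \eqref{eq:doob} and the Cauchy--Schwarz inequality.
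\end{proof}

Since $\sP_\theta$ and $\sQ$ are equivalent on each $\cF_n$, the matrices $\Sigma_n$ are also invertible $\sP_\theta$-a.s.

\begin{Lemma}\label{lem:greedyinfo}
For each $\theta\in\Theta$ there are events $\Omega'_m\subset\Omega_m$, with $\sP_\theta((\Omega'_m)^c)\le C_qm^{-q}$ for all $q\ge1$, on which $\sqrt m/\tau_m\le C\Psi_m$.
\end{Lemma}

\begin{proof}
We have $\theta_{n-1}=\chi_n\hat\theta_{n-1}$ with $\chi_n=\min(1,L/|\hat\theta_{n-1}|)$. Apply Lemma \ref{lem:episode}(3), and then \eqref{eq:observability} at the parameter $\theta_{n-1}$, with $M=0$ and $D=Q$. This gives
\begin{equation}\label{eq:greedyH}
\bar H_n\succeq c\diag\big(I_d,\ \chi_n^2R^{-1}\Sigma_{n-1}R^{-1}\big).
\end{equation}
Let $\Xi=V_{n-1}\diag(0,\Sigma_{n-1}^{-1})V_{n-1}$. The inequality $I-(I+X)^{-1}\succeq X/(1+\|X\|)$, with $X=V_{n-1}^{1/2}H_nV_{n-1}^{1/2}$, yields
\[
V_{n-1}-V_n\succeq\frac{V_{n-1}H_nV_{n-1}}{1+\|V_0\|\|H_n\|},\qquad\text{and hence}\qquad a_n\ge\frac{\tr(\Xi H_n)}{1+\|V_0\|\|H_n\|}.
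\]
By \eqref{eq:greedyH},
\[
\tr(\Xi\bar H_n)\ge c\chi_n^2\big|\Sigma_{n-1}^{1/2}R^{-1}U_{n-1}\Sigma_{n-1}^{-1/2}\big|^2\ge c\chi_n^2\|U_{n-1}\|^2 .
\]
The last step holds because the Frobenius norm dominates the spectral radius, and the matrix inside the norm is similar to $R^{-1/2}U_{n-1}R^{-1/2}$. The resulting bound does not depend on how close $\Sigma_{n-1}$ is to being singular.

Apply Lemma \ref{lem:episode}(2) to $\tr(\Xi H_n)$ and Markov's inequality to $\|H_n\|$, and recall that $\chi_n\|U_{n-1}\|\le\|V_0\|$. It follows that $a_n\wedge1\ge c\chi_n^2\|U_{n-1}\|^2$ with conditional probability at least $1/24$. The sequence $\|U_n\|$ is nonincreasing. By Azuma's inequality, outside an event of probability $e^{-cm}$,
\[
\sum_{n=1}^ma_n\wedge1\ge cm\|U_m\|^2\min_{n\le m}\chi_n^2,\qquad\text{and so}\qquad\sqrt m\,\|U_m\|\le C\Psi_m .
\]
Let $\Omega_m'$ be the part of $\Omega_m$ on which this holds.

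Let $z=(u,v)$ be a unit eigenvector of $G_m$ for $\tau_m$. If $|v|^2\ge\frac12$, then $V_m\succeq zz^\top/\tau_m$ gives $1/\tau_m\le2\|U_m\|$. Otherwise $|u|^2>\frac12$, and \eqref{eq:net} and \eqref{eq:greedyH} give $\tau_m\ge cm$. The claim holds in both cases, since $\Psi_m\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:greedy}]
We always have $\sqrt m/\tau_m\le C\sqrt m$. The complement of $\Omega_m'$ therefore contributes at most $C_q$ to the norm in \eqref{eq:sqrtinfo}.

A regular prior is bounded by a multiple of the Gaussian prior, so $\sP_\mu\le C\sQ$. By Lemmas \ref{lem:wishart} and \ref{lem:greedyinfo}, \eqref{eq:sqrtinfo} holds with $b=1$. Proposition \ref{prop:volume} gives $\mu(\gamma\le x)\le Cx^{3/2}$, and hence $1/\gamma\in L^{5/4}(\mu)$. By H\"older's inequality and Proposition \ref{prop:bootstrap},
\[
\Reg_N(\mu)\le C\sum_{m=1}^N\|e_m\|_1\le C\sum_{m=1}^N\frac1m\,\|s_me_m\|_5\,\|1/\gamma\|_{5/4}\le C\ln N .
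\]

Now fix $\theta\in\Theta$. On $\cF_m$, the density $\d\sP_\theta/\d\sQ$ is the ratio of the posterior density to the prior density at $\theta$. It is at most $C(\det G_m)^{d/2}$, and hence at most $Cm^{C}$ on $\Omega_m$. With $q'=q+\ln m$, Lemma \ref{lem:wishart} gives
\[
\|\Psi_m\mathbf 1_{\Omega_m}\|_{L^q(\sP_\theta)}\le(Cm^C)^{1/q'}\|\Psi_m\|_{L^{q'}(\sQ)}\le C(q+\ln m)^{3/2}.
\]
Thus \eqref{eq:sqrtinfo} holds with $\mu=\delta_\theta$ and $b=(1+\ln N)^{3/2}$. Proposition \ref{prop:bootstrap} and the summation in \eqref{eq:sum} give $\Reg_N(\theta)\le Cb^4F_N(\gamma(\theta))$.
\end{proof}

\appendix
\section{Proofs of technical lemmas}\label{sec:appendix}

\begin{proof}[Proof of Lemma \ref{lem:episode}]
Condition on $\cF_{m-1}$. The process $Z^m$ is then Gaussian, with second moments bounded uniformly in $t$, $m$ and the grid.

\emph{Item (1).} By \eqref{eq:execution},
\[
|\alpha^m_t-\phi^\theta(t,X^m_t)|\le\|\phi^m-\phi^\theta\|(1+|X^m_t|)+C\lambda_m|\xi^m_t| .
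\]
This gives the first bound. The matrix inequalities follow from it, from \eqref{eq:coupling}, and from $a^2\le2b^2+2(a-b)^2$ applied to $z^\top Z^m_t$ and $z^\top Z^{\theta,m}_t$ in both orders.

\emph{Item (2).} The variable $\tr(\Xi H_m)=\int_0^T\bar\sigma_t^{-2}|\Xi^{1/2}Z^m_t|^2\d t$ is an integral of sums of squares of Gaussian variables. Any real Gaussian variable $g$ satisfies $\|g^2\|_{L^q}\le C_q\sE[g^2]$, with $C_2=\sqrt3$. Minkowski's inequality gives the moment bound. The Paley--Zygmund inequality then gives the probability $\frac14\cdot\frac13$.

\emph{Item (3).} Put $w_t=u+(K^m_t)^\top v$, so that
\[
z^\top Z^m_t=w_t^\top X^m_t+v^\top k^m_t+\lambda_mv^\top R_t^{-1/2}\xi^m_t .
\]
Let $t\ge T/2$. The conditional covariance of $X^m_t$ given $\xi^m$ is at least $cI$. Hence the standard deviation of $z^\top Z^m_t$ is at least $c|w_t|$. By the triangle inequality it is also at least $c\lambda_m|v|-C|w_t|$. The variance is therefore at least $c(|w_t|^2+\lambda_m^2|v|^2)$. Since $|z|\le|w_t|+C|v|$ and $\lambda_m\le C$, it is at least $c(|w_t|^2+\lambda_m^2|z|^2)$. Integrate over $[T/2,T]$.
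\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rank}]
Write $P=P^\theta$ and $h_t=u+(K^\theta_t)^\top v=u-P_tw$. Let $\Phi$ solve $\dot\Phi=(A-BR^{-1}B^\top P)\Phi$ with $\Phi_T=I$, and put $Y=P\Phi$. By \eqref{eq:riccati},
\[
\dot\Phi=A\Phi-BR^{-1}B^\top Y,\qquad\dot Y=-Q\Phi-A^\top Y .
\]
This linear system has constant coefficients. By the Cayley--Hamilton theorem, every entry of
\[
\psi_t\coloneqq\Phi_t^\top h_t=\Phi_t^\top u-Y_t^\top w
\]
solves a monic linear ODE of order $2d$, whose constant coefficients are bounded uniformly on $\Theta$.

For such an ODE, the $L^2(T/2,T)$ norm of a solution depends continuously on the coefficients and on the Cauchy data at $T$, and it is positive for nonzero data. Compactness and homogeneity give
\[
|\psi_T|+|\dot\psi_T|+|\ddot\psi_T|\le C\|\psi\|_{L^2(T/2,T)},
\]
where for $d=1$ the second derivative is bounded through the ODE. The matrices $\Phi$ and $\Phi^{-1}$ are bounded together with two derivatives, so the same inequality holds for $h$. Differentiating \eqref{eq:riccati} gives
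\[
h_T=u-Mw,\qquad\dot h_T=Dw,\qquad\ddot h_T=-(\tilde A^\top D+D\tilde A)w ,
\]
and \eqref{eq:observability} follows.

Under (H.\ref{H2}) we have $z^\top Z^\theta_t=h_t^\top X^\theta_t$. Since $\Cov(X^\theta_t)\succeq ctI$,
\[
c\int_{T/2}^T|h_t|^2\,\d t\le z^\top\cI(\theta)z\le C\int_0^T|h_t|^2\,\d t .
\]
Let $|z|=1$. If $|v|$ is below a small constant, then $|u-Mw|\ge\frac12$, while the minimum in \eqref{eq:rank} is bounded. Otherwise $|R^{-1}v|\ge c$, and $|Dw|+|D\tilde Aw|$ is at least $c$ times that minimum. In both cases \eqref{eq:observability} gives the lower bound in \eqref{eq:rank}.

For the upper bound, the right-hand side of the Riccati equation equals $D$ at $P=M$. Gronwall's inequality therefore gives $|P_t-M|\le C|D|$. Choose a unit vector $v$ with $|w|\le C\sigma_{\min}(B)$, and put $u=Mw$. Then $|z|\ge1$ and $|h_t|\le C|D|\sigma_{\min}(B)$.
\end{proof}

\end{document}
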